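# Sensitivities of Conditional Value at Risk as Functions of the Parameter: Asymptotic Normality and the Exact Minimax Uniform Error

Claude

*Autonomous unpublished manuscript*

Hong and Liu (2009) wrote the sensitivity of conditional value at risk (CVaR) as a conditional expectation and proved that its pathwise estimator is asymptotically normal at one fixed parameter value. We study this estimator as a function of the parameter $\theta\in\mathbb R^d$, at a fixed level $\alpha\ge1/2$. The sample paths are differences of convex functions with integrable Lipschitz constants. We first show that, given a finite variance, asymptotic normality holds at almost every $\theta$ at which the value at risk is differentiable in $\theta$ and in the level. No continuity of conditional moments is needed. We then determine the minimax uniform error. If the path gradients are Lipschitz and bounded by $K$, and the loss densities are bounded by $\Lambda_n\to\infty$, this error is asymptotic to
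$$2K\sqrt{\frac{\alpha\,[(d-1)\log\Lambda_n+\log\min(\Lambda_n,n)]}{(1-\alpha)\,n}}$$
whenever this expression tends to zero. The pathwise estimator attains it. For $d=1$, the upper bound with $\log n$ in the bracket needs no density.

*Key words:* simulation; conditional value at risk; gradient estimation; uniform convergence; minimax theory

## 1. Introduction

The $\alpha$-value at risk (VaR) of a random loss is its $\alpha$ quantile, and the $\alpha$-CVaR averages the quantiles above $\alpha$. When the loss $L(\theta)$ depends on a parameter, so do its VaR $v_\alpha(\theta)$ and CVaR $c_\alpha(\theta)$. The sensitivity $\nabla c_\alpha(\theta)$ is seldom needed at only one point. An optimization routine, for example, reuses one sample at many values of $\theta$, which it chooses after seeing the sample. Its accuracy then depends on the error of the whole estimated function.

Let $D(\theta)$ be the pathwise derivative of the loss. Hong and Liu (2009) proved that
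$$c_\alpha'(\theta)=\mathrm E[D(\theta)\mid L(\theta)\ge v_\alpha(\theta)], \tag{1}$$
and that the sample version of (1) is consistent and asymptotically normal. Their central limit theorem requires a smooth positive density at the VaR, a continuously differentiable regression function $\mathrm E[D\mid L=y]$, and continuity of two further conditional moments.

Later work extends the formula to likelihood ratio estimators (Tamar et al. 2015), distortion risk measures (Glynn et al. 2021), and optimized certainty equivalents (Hu 2026). The same statistic arises in capital allocation. There, Gribkova et al. (2022) prove consistency under minimal assumptions. Gribkova and Zitikis (2019) prove normality when the regression function, on the quantile scale, has locally bounded variation and is continuous at $\alpha$. These limit theorems concern one fixed $\theta$.

Uniform convergence of derivatives has mostly been studied for expectations. Shapiro and Xu (2007) prove a uniform law for subdifferentials enlarged over a neighborhood of $\theta$. Davis and Drusvyatskiy (2022) obtain rates in a graph distance, which also allows $\theta$ to move. Ruan (2024) obtains uniform rates under Vapnik–Chervonenkis (VC) conditions. Without such conditions, Tian and Royset (2025) show that the uniform law holds for convex functions of one variable and can fail in two variables. CVaR with one parameter falls between their two results, because it is a partial minimum of an expectation in two variables (Rockafellar and Uryasev 2000).

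We strengthen the theory of Hong and Liu in two ways, for paths that are differences of convex functions.

First, we remove all continuity conditions on conditional moments. At a fixed level $\alpha$, the regularity that the central limit theorem needs holds automatically at almost every $\theta$ where the VaR is differentiable in $\theta$ and in the level (Theorems 3.1 and 4.2). If almost every $\theta$ is such a point and the path derivatives are bounded, the theorem also holds for the whole function in $L^q$, $2\le q<\infty$.

Second, and mainly, we find the uniform error with its exact constant when the path derivatives are bounded. For scalar $\theta$, the worst case has order $\sqrt{\log n/n}$ with no density assumption, and no estimator avoids the logarithm. For Lipschitz gradients in any dimension, Theorem 4.3 gives the formula in the abstract. For $d\ge2$, it implies that the minimax error tends to zero if and only if $\log\Lambda_n=o(n)$. We know of no earlier minimax result for this problem.

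Our path condition is stronger than the Lipschitz condition of Hong and Liu, and our central limit theorem excludes a null set of parameters. Several devices are borrowed. The adaptive partition in the upper bound is of the type used by Birman and Solomyak (1967). The lower bound uses bumps controlled by independent random bits, as in Tian and Royset (2025), and the product prior of Korostelev (1993).

Section 2 gives the background, and §3 studies the closed-form expression. Section 4 analyzes the estimator, §5 gives three examples on the limits of the results, and §6 concludes.

## 2. Background and Notation

Fix $\alpha\in[1/2,1)$ and put $p=1-\alpha$, $c=c_\alpha$, and $v=v_\alpha$. The loss is defined on $\Theta=(-1,2)^d$, and errors are measured on $\Theta_0=[0,1]^d$. The letter $e$ denotes a unit vector, and $f'(\theta;e)$ is a one-sided directional derivative.

**Assumption 1.** *$\mathrm E|L(\theta)|<\infty$ for all $\theta$. There is a random function $W$ with $W(0)=0$ such that $W$ and $L+W$ are convex and $K_0$-Lipschitz on $\Theta$, where $\mathrm E K_0<\infty$.*

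This covers convex Lipschitz losses and losses with Lipschitz gradients, provided the constants are integrable. It is preserved by finite sums, maxima, and minima (Hartman 1959). Our rates also use the next condition.

**Assumption 2.** *The paths of $L$ are $K$-Lipschitz for a constant $K>0$.*

Under Assumption 2, $v$ and $c$ are also $K$-Lipschitz.

For $0<u<1$, the dual representation of CVaR (Ruszczyński and Shapiro 2006) is
$$u\,c_{1-u}(\theta)=\int_0^u v_{1-s}(\theta)\,ds=\max\{\mathrm E[\zeta L(\theta)]:0\le\zeta\le1,\ \mathrm E\zeta=u\}. \tag{2}$$
A feasible $\zeta$ is optimal exactly when it equals 1 on $\{L>v_{1-u}\}$ and 0 on $\{L<v_{1-u}\}$. Because $\zeta L+W=\zeta(L+W)+(1-\zeta)W$, the function
$$G(\theta,u)=u\,c_{1-u}(\theta)+\mathrm EW(\theta) \tag{3}$$
is convex in $\theta$.

Call $\zeta:\mathbb R^2\to[0,1]$ a *threshold function* if, in the lexicographic order, it equals 1 above some point of $\mathbb R\times[-\infty,\infty]$ and 0 below that point. Of any two threshold functions, one dominates the other. The following lemma is standard convex analysis.

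**Lemma 2.1.** *Under Assumption 1, let $X=L'(\theta;e)$. There is a threshold function $\zeta$ of $(L(\theta),X)$ with $\mathrm E\zeta=p$ and $p\,c'(\theta;e)=\mathrm E[\zeta X]$.*

*Proof.* By dominated convergence, $L(\theta+he)=L(\theta)+hX+o(h)$ in $L^1$ as $h\downarrow0$. CVaR is convex and Lipschitz on $L^1$, so its directional derivative is the support function of its subdifferential. Thus $p\,c'(\theta;e)$ is the maximum of $\mathrm E[\zeta X]$ over the maximizers in (2). It is attained by assigning the weight available on $\{L=v\}$ to the largest values of $X$. □

Let $L_1,\dots,L_n$ be independent copies of the path $L$. Write $P_n$ for the sample mean and $\nu_n=P_n-\mathrm E$. Let $\hat c_n$ be the CVaR of the empirical distribution and $\Delta_n=\hat c_n-c$. Let $D(\theta)$ be the vector of right partial derivatives of $L$.

Rank the observations by decreasing $L_i(\theta)$. Break ties in favor of the larger first coordinate of $D_i(\theta)$, and then by index. Give weight $\hat\zeta_i=1$ to the first $\lfloor np\rfloor$ observations, weight $np-\lfloor np\rfloor$ to the next, and weight 0 to the rest. The estimator is
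$$\bar Y_n(\theta)=\frac1{np}\sum_{i=1}^n\hat\zeta_iD_i(\theta). \tag{4}$$
Without ties, it differs from the estimator of Hong and Liu only in the weight of one observation. For $d=1$, it equals $\hat c_n'(\theta;1)$.

We use three facts about a function class $\mathcal F$. Put $Z=\sup_{\mathcal F}|\nu_nf|$, with outer expectations where needed.

- **(E1)** If $\mathcal F$ is a suitably measurable VC-subgraph class with square-integrable envelope $F$, then it is Donsker and $\mathrm EZ\le C\sqrt{\mathrm EF^2/n}$. Here $C$ depends only on the VC index (van der Vaart and Wellner 1996, Theorems 2.5.2, 2.6.7, and 2.14.1).
- **(E2)** If $|f|\le b$ and $\mathrm Ef^2<r^2$ on $\mathcal F$, then $\mathrm EZ\le CJ/\sqrt n+CbJ^2/(r^2n)$. Here $J=\int_0^r\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$, and $N_{[\,]}$ is the $L^2$ bracketing number (ibid., Lemma 3.4.2).
- **(E3)** If $\mathcal F$ is finite, $|f-\mathrm Ef|\le b$, and $\mathrm{Var}f\le r^2$, then with probability at least $1-e^{-x}$ we have $Z\le \mathrm EZ+\sqrt{2x(r^2+2b\,\mathrm EZ)/n}+bx/(3n)$ (Bousquet 2002).

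## 3. The Closed-Form Expression and Its Dependence on the Level

Fix $\theta$. Let $F$ be the distribution function of $L=L(\theta)$, and let $\xi$ be an independent uniform variable. The rank $U=1-F(L)+\xi[F(L)-F(L-)]$ is uniform on $(0,1)$, and $1_{\{U\le u\}}$ is optimal in (2). Define
$$H_\theta(u)=\mathrm E[D(\theta)1_{\{U\le u\}}].$$

Call $\theta$ *regular* if $v$ is differentiable at $\theta$ and $\beta\mapsto v_\beta(\theta)$ has finite left and right derivatives at $\alpha$. The first condition holds almost everywhere under Assumption 2. The second holds if the density is positive and continuous at the VaR. Neither involves the joint law of $L$ and $D$.

**Theorem 3.1.** *Under Assumption 1, $\nabla c(\theta)=H_\theta(p)/p$ for almost every $\theta$. Moreover, for almost every regular $\theta$,*
$$H_\theta(p+\delta)=H_\theta(p)+\delta\,\nabla v(\theta)+o(\delta)\qquad\text{as }\delta\to0. \tag{5}$$

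*Proof.* By the theorems of Rademacher and Fubini, at almost every $\theta$ both $L$ and $W$ are differentiable with probability 1 (w.p.1). At such a point, the convex function $\theta'\mapsto\mathrm E[1_{\{U\le u\}}L(\theta')+W(\theta')]$ lies below $G(\cdot,u)$ and touches it at $\theta$. Hence
$$y(u)=H_\theta(u)+\mathrm E\nabla W(\theta)$$
is a subgradient of $G(\cdot,u)$ at $\theta$, for every $u$.

By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere (Evans and Gariepy 1992). So for almost every $\theta$,
$$G(\theta+h,p)=G(\theta,p)+y(p)\cdot h+O(\|h\|^2). \tag{6}$$
This proves the first statement.

For the second, put
$$B(\theta,\delta)=G(\theta,p+\delta)-G(\theta,p)-\delta v(\theta)=\int_0^\delta[v_{\alpha-s}(\theta)-v_\alpha(\theta)]\,ds.$$
This function is Borel in $\theta$ and continuous in $\delta$. Let $S$ be the Borel set on which $B(\theta,\delta)/\delta^2$ has finite limits $b_\pm(\theta)$ as $\delta\to0\pm$. It contains all regular points. By the theorems of Egorov and Lusin, $S$ is, up to a null set, a countable union of compact sets $S'$ on which the convergence is uniform and $b_\pm$ are continuous.

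It therefore suffices to treat a regular $\theta$ that has the properties above and is a Lebesgue density point of one such $S'$. If $h=O(\delta)$ and $\theta+h\in S'$, then
$$B(\theta+h,\delta)-B(\theta,\delta)=o(\delta^2). \tag{7}$$
Let $r_\delta=H_\theta(p+\delta)-H_\theta(p)-\delta\nabla v(\theta)$. The subgradient inequality says that $y(p+\delta)\cdot h\le G(\theta+h,p+\delta)-G(\theta,p+\delta)$. By (6) and the differentiability of $v$, this gives
$$r_\delta\cdot h\le C_\theta\|h\|^2+o(|\delta|\,\|h\|)+B(\theta+h,\delta)-B(\theta,\delta).$$

Fix $\eta>0$ and suppose that $r_\delta\ne0$. Because $\theta$ is a density point, we can choose $h=\eta|\delta|\,r_\delta/\|r_\delta\|+o(\delta)$ with $\theta+h\in S'$. Then (7) yields
$$(1+o(1))\,\eta|\delta|\,\|r_\delta\|\le C_\theta\eta^2\delta^2+o(\delta^2).$$
Thus $\limsup_{\delta\to0}\|r_\delta\|/|\delta|\le C_\theta\eta$. Letting $\eta\downarrow0$ proves (5). □

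**Remark 3.1.** The first statement is routine; the contribution is (5). It is an averaged form of the identity $\nabla v=\mathrm E[D\mid L=v]$ of Hong (2009). Lebesgue's differentiation theorem makes $H_\theta$ differentiable at almost every level, but it gives no information at a prescribed level such as $\alpha=0.95$. Theorem 3.1 applies at the prescribed level.

## 4. Estimation of the Sensitivity Function

### 4.1. A Pointwise Error Bound

Apply Lemma 2.1 to the true and the empirical distributions, obtaining $\zeta$ and $\hat\zeta$. Their difference has constant sign, and $P_n\hat\zeta=\mathrm E\zeta=p$. Therefore
$$p\,\Delta_n'(\theta;e)=\nu_n(X\zeta)+P_n[X(\hat\zeta-\zeta)],\qquad P_n|\hat\zeta-\zeta|=|\nu_n\zeta|. \tag{8}$$
Put
$$\sigma=2K\sqrt{p\alpha},\qquad m_n(N)=\sigma\sqrt{\frac{2\log(4N)}n}+\frac{2K\log(4N)}{3n}.$$

**Lemma 4.1.** *Suppose that Assumptions 1 and 2 hold.*

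*(a) For $x>0$, $\Pr\{p|\Delta_n'(\theta;e)|>\sigma\sqrt{2x/n}+2Kx/(3n)\}\le4e^{-x}$.*

*(b) Consider $N$ variables, each of the form $p|\Delta_n'(\theta;e)|$ or $p|\Delta_n(\theta')-\Delta_n(\theta)|/\|\theta'-\theta\|$ with nonrandom arguments. Their maximum has mean at most $m_n(N)$.*

*Proof.* By (8),
$$p|\Delta_n'(\theta;e)|\le|\nu_n(X\zeta)|+K|\nu_n\zeta|=\max_\pm|\nu_n[(K\pm X)\zeta]|. \tag{9}$$
Each $f=(K\pm X)\zeta$ lies in $[0,2K]$ and has mean at most $2Kp\le K$. Thus $\mathrm{Var}f\le\mathrm Ef\,(2K-\mathrm Ef)\le\sigma^2$. Bernstein's inequality (Boucheron et al. 2013, Chapter 2) gives (a). It also shows that $A=p|\Delta_n'(\theta;e)|$ satisfies
$$\mathrm E\exp(\lambda A)\le4\exp\left\{\frac{\lambda^2\sigma^2}{2(n-2K\lambda/3)}\right\},\qquad0<\lambda<\frac{3n}{2K}.$$
A difference quotient is an average of directional derivatives, so by Jensen's inequality it obeys the same bound. For (b), use $\exp(\lambda\,\mathrm E\max_iA_i)\le\sum_i\mathrm E\exp(\lambda A_i)$ and optimize over $\lambda$. □

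### 4.2. Uniform Strong Consistency for a Scalar Parameter

The next theorem allows atoms in the distribution and kinks in the paths.

**Theorem 4.1.** *Let $d=1$ and $\mathcal E_n=\sup_{\theta\in[0,1]}|\bar Y_n(\theta)-c'(\theta;1)|$. Under Assumption 1, $\mathcal E_n\to0$ w.p.1. If Assumption 2 also holds, then for all $n$ and an absolute constant $C$,*
$$\mathrm E\,\mathcal E_n\le2K\sqrt{\frac{\alpha\log n}{(1-\alpha)n}}+\frac{C\big(K+\sqrt{\mathrm EK_0^2}\big)}{(1-\alpha)\sqrt n}.$$

*Proof.* Let $\Phi$ and $\Phi_n$ be the right derivatives of the convex functions $pc+\mathrm EW$ and $p\hat c_n+P_nW$. They are nondecreasing and right-continuous, and their left limits are the left derivatives.

Given $N$, choose nonrandom points $0=x_0\le\dots\le x_N=1$ with $\Phi(x_i-)-\Phi(x_{i-1})\le[\Phi(1)-\Phi(0)]/N$. Put $V_n=\sup_{\theta,\pm}|\nu_nW'(\theta;\pm1)|$. As in the Glivenko–Cantelli theorem, monotonicity gives
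$$p\,\mathcal E_n\le\max_{i,\pm}p|\Delta_n'(x_i;\pm1)|+2V_n+\frac{\Phi(1)-\Phi(0)}N. \tag{10}$$
The same grid argument, applied to $W$ alone, shows that $V_n\to0$ w.p.1.

For every $T>0$, (8) gives
$$p|\Delta_n'(\theta;e)|\le|\nu_n(X\zeta)|+T|\nu_n\zeta|+P_n[|X|1_{\{|X|>T\}}].$$
By the strong law and then $T\to\infty$, each term of the maximum in (10) tends to zero w.p.1. Letting $N\to\infty$ proves consistency.

For the rate, take $N=\lceil\sqrt n\rceil$. The one-sided derivatives of $W$ form a totally ordered family, which is a VC-subgraph class. So $\mathrm EV_n\le C\sqrt{\mathrm EK_0^2/n}$ by (E1). Also, $\Phi(1)-\Phi(0)\le2K+2\mathrm EK_0$. By Lemma 4.1, the maximum in (10) has mean at most $m_n(2N+2)\le\sigma\sqrt{\log n/n}+CK/\sqrt n$. □

### 4.3. Asymptotic Normality

Let $\varphi_\theta=p^{-1}[D(\theta)-\nabla v(\theta)]1_{\{L(\theta)\ge v(\theta)\}}$. For $d=1$, its variance is the asymptotic variance found by Hong and Liu.

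**Theorem 4.2.** *Suppose that Assumption 1 holds.*

*(a) For almost every regular $\theta$ with $\mathrm E\|D(\theta)\|^2<\infty$,*
$$\sqrt n\,[\bar Y_n(\theta)-\nabla c(\theta)]=\sqrt n\,\nu_n\varphi_\theta+o_P(1)\ \Rightarrow\ N(0,\mathrm{Cov}\,\varphi_\theta).$$

*(b) Suppose also that Assumption 2 holds and that almost every $\theta$ is regular. Then, for $2\le q<\infty$, $\sqrt n(\bar Y_n-\nabla c)$ converges weakly in $L^q(\Theta_0;\mathbb R^d)$ to the centered Gaussian element with the covariance of $\theta\mapsto\varphi_\theta$.*

*Proof.* (a) Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. By Fubini's theorem, for almost every $\theta$, tied losses have equal gradients w.p.1. Fix such a $\theta$ at which the conclusions of Theorem 3.1 hold. We may then rank the observations by $U_i$ without changing $\bar Y_n$.

Put $X=D-\nabla v$, and let $\hat u$ be the $\lceil np\rceil$th smallest $U_i$. Then $\hat u=p+O_P(n^{-1/2})$. Because $\max_i\|X_i\|=o_P(\sqrt n)$,
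$$p(\bar Y_n-\nabla v)=P_n[X1_{\{U\le\hat u\}}]+o_P(n^{-1/2}).$$
By (E1), each coordinate of $\{X1_{\{U\le u\}}:0<u<1\}$ is a Donsker class, and it is $L^2$-continuous in $u$. By (5), $\mathrm E[X1_{\{U\le u\}}]=p(\nabla c-\nabla v)+o(u-p)$. Hence
$$p(\bar Y_n-\nabla c)=\nu_n[X1_{\{U\le p\}}]+o_P(n^{-1/2}).$$

It remains to identify the summand. If $L$ has an atom at $v$, then $D$ is constant on it. That constant is a one-sided derivative of $H_\theta$ at $p$, so it equals $\nabla v$ by (5). In all cases, therefore, $X1_{\{U\le p\}}=p\varphi_\theta$ w.p.1.

(b) Let $\rho_n(\theta)$ be the $o_P(1)$ term in (a). For almost every $\theta$, the coordinates of $\bar Y_n-\nabla c$ are w.p.1 directional derivatives of $\Delta_n$. By Lemma 4.1(a) and $\|\varphi_\theta\|\le2K/p$, every moment of $\rho_n(\theta)$ is bounded uniformly in $n$ and these $\theta$. Thus $\mathrm E\int_{\Theta_0}\|\rho_n\|^q\,d\theta\to0$. Finally, $L^q$ has type 2, so its square-integrable random elements satisfy the central limit theorem (Hoffmann-Jørgensen and Pisier 1976). □

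Example 5.3 shows that (b) is false for $q=\infty$.

### 4.4. The Exact Minimax Uniform Error

**Assumption 3.** *The paths of $L$ have $M$-Lipschitz gradients for a constant $M>0$. Also, $\Pr\{|L(\theta)-v(\theta)|\le u\}\le2\Lambda u$ for all $\theta\in\Theta$ and $u\ge0$.*

The second condition holds if the densities are bounded by $\Lambda$. Fix $d$, $\alpha$, $K$, and $M$, and let $\mathcal P(\Lambda)$ be the class of models that satisfy Assumptions 1–3. In this class we may take $W=M\|\theta\|^2/2$. By Lemma 2.1, $\nabla c=\mathrm E[D1_{\{L>v\}}]/p$ everywhere.

For an estimator $T$, which may use the $n$ complete sample paths, define
$$R_n(T,\Lambda)=\sup_{\mathcal P(\Lambda)}\mathrm E\sup_{\theta\in\Theta_0}\|T(\theta)-\nabla c(\theta)\|.$$

**Theorem 4.3.** *Let $\Lambda_n\to\infty$, put $\ell_n=(d-1)\log\Lambda_n+\log\min(\Lambda_n,n)$, and suppose that $\ell_n=o(n)$. Then*
$$\inf_TR_n(T,\Lambda_n)\ \sim\ R_n(\bar Y_n,\Lambda_n)\ \sim\ 2K\sqrt{\frac{\alpha\,\ell_n}{(1-\alpha)\,n}}.$$
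*The lower bound remains true for the subclass of models that have convex $C^\infty$ paths, have densities bounded by $\Lambda_n$, and satisfy Assumptions 1–6 of Hong and Liu (2009) in each coordinate.*

Write $\Lambda=\Lambda_n$ and $t_n=\sqrt{\ell_n/n}$. The claimed value is $\sigma t_n/p$. Note that $t_n\to0$ and $n^{-1/2}=o(t_n)$.

If $d=1$ and $\Lambda>n$, the upper bound follows from Theorem 4.1, and the lower bound follows from the case $\Lambda=n$. So we may assume throughout that $\log\Lambda\le\ell_n$.

*Proof of the upper bound.* Fix $\eta\in(0,1)$. Constants $C$ depend only on $d,\alpha,K,M$, and all $o(1)$ terms are uniform over the class.

*Step 1. A partition of $\Theta_0$.* The function $\tilde c=c+M\|\theta\|^2/2$ is convex by (2), and its gradient is bounded. For a dyadic cube $Q\subset\Theta_0$ of side $h<1/(3d)$, let $Q^*$ be the concentric cube of side $3h$. Call $Q$ *flat* if $\mathrm{diam}\,\nabla\tilde c(Q^*)\le n^{-1/2}$. We claim that at most $Ch^{1-d}\sqrt n$ cubes of side $h$ are not flat.

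Let $x$ be the center of $Q$, let $\rho=3dh$, and let $e_1,\dots,e_d$ be the coordinate vectors. Put
$$\kappa_Q=\sum_{i=1}^d[\partial_i\tilde c(x+\rho e_i)-\partial_i\tilde c(x-\rho e_i)].$$
The function $b(y)=\tilde c(x+y)-\tilde c(x)-\nabla\tilde c(x)\cdot y$ is convex and nonnegative, and $b(\pm\rho e_i)\le\rho\kappa_Q$. Hence $b\le\rho\kappa_Q$ on the $\ell_1$ ball of radius $\rho$. If $x+y\in Q^*$, this ball contains every point $y+he$, so $h\|\nabla b(y)\|\le\rho\kappa_Q$. Thus $\mathrm{diam}\,\nabla\tilde c(Q^*)\le6d\kappa_Q$.

Along a row of cubes parallel to $e_i$, the $i$th terms of $\kappa_Q$ are increments of a bounded monotone function over intervals with bounded overlap. Their sum is at most $C$. There are $h^{1-d}$ rows in each direction, so $\sum_Q\kappa_Q\le Ch^{1-d}$. The claim follows.

Let $s$ be the largest power of 2 with $s^2\le\eta/\Lambda$. Start from the dyadic cubes of a fixed side below $1/(3d)$. Repeatedly split every nonflat cube whose side exceeds $s$. This gives a nonrandom partition into $N$ cubes, each of which is flat or has side $s$. We have
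$$N\le\min\{s^{-d},\,Cs^{1-d}\sqrt n\log(1/s)\},\qquad\text{so}\qquad 2\log N\le(1+o(1))\ell_n. \tag{11}$$

*Step 2. Flat cubes.* By the sample version of (2), $\bar Y_n(\theta)+M\theta$ is a subgradient of $\hat c_n+M\|\cdot\|^2/2$ at $\theta$. For $\theta$ in a flat cube $Q$ of side $h$, it follows that
$$e\cdot[\bar Y_n(\theta)-\nabla c(\theta)]\le\frac{\Delta_n(\theta+he)-\Delta_n(\theta)}h+n^{-1/2}. \tag{12}$$

Let $T_j(Q)$ be the nested grids of mesh $2^{-j}h$ in $Q^*$. Let $A_j$ be the maximum of $p|\Delta_n(y)-\Delta_n(x)|/\|y-x\|$ over the flat cubes of the partition and over distinct $x,y\in T_j(Q)$. By Lemma 4.1(b) and (11), uniformly in $j$,
$$\mathrm EA_j\le m_n(C4^{dj}N)\le(1+o(1))\sigma t_n+C(j+1)/\sqrt n.$$
Fix $j_0$. Approximate $\theta$ and $\theta+he$ by their nearest points in $T_j(Q)$ for $j\ge j_0$, and telescope. This gives
$$\frac ph|\Delta_n(\theta+he)-\Delta_n(\theta)|\le A_{j_0}+C\sum_{j\ge j_0}2^{-j}A_j.$$
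The right side has mean at most $(1+C2^{-j_0}+o(1))\sigma t_n$.

*Step 3. Cubes of side $s$.* Put $f_{\theta,e}=[K+e\cdot D(\theta)]1_{\{L(\theta)>v(\theta)\}}$. For every $\theta$, the differences $\hat\zeta_i-1_{\{L_i(\theta)>v(\theta)\}}$ have a common sign. So the argument for (9) gives
$$p\|\bar Y_n(\theta)-\nabla c(\theta)\|\le\sup_e|\nu_nf_{\theta,e}|,\qquad\mathrm{Var}f_{\theta,e}\le\sigma^2. \tag{13}$$
If $(\theta,e)$ is within distance $u\le1$ of $(\theta',e')$, then
$$|f_{\theta,e}-f_{\theta',e'}|\le(K+M)u+2K1_{\{|L(\theta')-v(\theta')|\le2Ku\}}. \tag{14}$$
The right side has second moment at most $C\Lambda u$. Hence the class $\{f_{\theta,e}\}$ satisfies $N_{[\,]}(\epsilon)\le(C\Lambda/\epsilon^2)^{2d}$ for $\epsilon\le1$.

For a cube $Q$ of side $s$ and center $x$, define the linearized function
$$f^Q_{\theta,e}=[K+e\cdot D(x)]\,1_{\{L(x)+D(x)\cdot(\theta-x)>v(\theta)\}},\qquad\theta\in Q.$$
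Linearization changes the loss by at most $Cs^2$ and the gradient by at most $Cs$. By Assumption 3,
$$\mathrm E(f_{\theta,e}-f^Q_{\theta,e})^2\le C\Lambda s^2\le C\eta.$$

In each such cube, choose an $(\eta/\Lambda)$-net of the pairs $(\theta,e)$. Together the nets have at most $(C\Lambda/\eta)^{2d}$ points. With $(\theta',e')$ the nearest net point, write
$$f_{\theta,e}=f^Q_{\theta',e'}+(f_{\theta',e'}-f^Q_{\theta',e'})+(f_{\theta,e}-f_{\theta',e'}).$$
The last two terms are bounded and have second moments at most $C\eta$. Apply Bernstein's maximal inequality to the first of them and (E2) to the second. For large $n$, their contribution to the expected supremum in (13) is at most
$$C\sqrt{\eta\log\Lambda/n}+C\log\Lambda/n\le(C\sqrt\eta+o(1))\,t_n.$$

Let $Z_Q$ be the maximum of $|\nu_nf^Q_{\theta',e'}|$ over the net of $Q$. Each $f^Q$ is an affine function times a half-space indicator, evaluated at $(L(x),D(x))\in\mathbb R^{d+1}$. These functions form a VC-subgraph class whose index depends only on $d$. So $\mathrm EZ_Q\le C/\sqrt n$ by (E1). Their standard deviations are at most $\sigma+C\sqrt\eta$. By (E3), for large $n$ and all $z>0$,
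$$\Pr\{Z_Q>C/\sqrt n+(\sigma+C\sqrt\eta)\sqrt{2z/n}+Cz/n\}\le e^{-z}. \tag{15}$$

*Step 4. Combining the cubes.* By the exponential moment bound in Lemma 4.1, each difference quotient in $A_{j_0}$ also satisfies (15), with $4e^{-z}$ on the right. Take one union bound over these quotients and all the $Z_Q$. They number at most $C4^{dj_0}N$. Integrating the tail bound and using (11) gives
$$\mathrm E\max\{A_{j_0},\max_QZ_Q\}\le(\sigma+C\sqrt\eta+o(1))\,t_n.$$
Adding the remainder terms from Steps 2 and 3, we obtain
$$p\,R_n(\bar Y_n,\Lambda)\le(\sigma+C\sqrt\eta+C2^{-j_0}+o(1))\,t_n.$$
Let $n\to\infty$, and then $\eta\downarrow0$ and $j_0\to\infty$. □

*Proof of the lower bound.* Fix $\eta\in(0,p/2)$.

*Step 1. The models.* Put
$$k_2=\lfloor\sqrt{\Lambda/\log\Lambda}\rfloor,\qquad k_1=\min\{k_2,\lfloor\eta/(4t_n)\rfloor\},\qquad N=k_1k_2^{d-1}.$$
Because $\log\Lambda\le\ell_n$, we have $2\log N=\ell_n+O(\log\ell_n)$. Let $x_1,\dots,x_N$ be the points $(i_1/k_1,i_2/k_2,\dots,i_d/k_2)$ in $(0,1]^d$ with integer $i_1,\dots,i_d$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 near the origin, and supported in the open ball of radius $1/2$.

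Take the following independent variables:

- $Z$ has finite variance and a smooth positive density bounded by 1, with $\Pr\{|Z|>1\}\le1/n$.
- $I$ equals 0 with probability $1-\eta$, and each of $1,\dots,k_1$ with probability $\mu=\eta/k_1\ge4t_n$.
- $S_1,\dots,S_N$ are signs with $\Pr\{S_j=1\}=q_j$.

Let $\theta^{(1)}$ be the first coordinate of $\theta$. Put $b=2K(1-\eta)$ and $a(\theta)=-b\theta^{(1)}/2+\kappa\|\theta\|^2/2$, where $\kappa$ is fixed with $0<\kappa<\min\{M,\eta K/(2\sqrt d)\}$. Define
$$L(\theta)=a(\theta)+\frac Z\Lambda+1_{\{I=0\}}\frac3\Lambda\sum_{j=1}^NS_j\psi(k_2(\theta-x_j))+1_{\{I\ge1\}}\,b\Big(\theta^{(1)}-\frac I{k_1}\Big). \tag{16}$$

The bumps have disjoint supports, and their first and second derivatives are $O(k_2^2/\Lambda)=o(1)$. So for large $n$ the paths are convex and $K$-Lipschitz, with $M$-Lipschitz gradients. The law of $L(\theta)$ is a finite mixture of shifts of $Z/\Lambda$. Its density is therefore smooth, positive, and at most $\Lambda$. The shifts are smooth in $\theta$, so $v$ is smooth, and the conditional moments of $D$ given $L=y$ are smooth in $y$. Thus the model lies in the subclass named in the theorem.

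*Step 2. Their sensitivities.* If $x_j^{(1)}=i/k_1$, put $\bar q_j=[p-(i-1/2)\mu]/(1-\eta)$. These numbers lie in $[(p-\eta)/(1-\eta),\,p/(1-\eta)]$. Let $\tau^2$ be the minimum of $q(1-q)$ on that interval. For $\omega\in\{-1,1\}^N$, set
$$q_j=\bar q_j+\omega_j\delta,\qquad\delta=(1-\eta)\tau t_n\le\mu/4.$$

Consider $L-a$ at $x_j$, on the event $|Z|\le1$, for large $n$. It exceeds $1/\Lambda$ if $I=0$ and $S_j=1$, or if $1\le I<i$. It lies in $[-1/\Lambda,1/\Lambda]$ if $I=i$. Otherwise it is below $-1/\Lambda$.

Up to errors of at most $1/n$, the first case has probability $p-\mu/2+(1-\eta)\omega_j\delta$ and the second has probability $\mu$. Therefore $|v(x_j)-a(x_j)|\le1/\Lambda$, and
$$\Pr\{I=0,\ L(x_j)>v(x_j)\}=(1-\eta)q_j+O(1/n).$$
At $x_j$ we have $\partial_1(L-a)=b1_{\{I\ge1\}}$. It follows that
$$\partial_1c(x_j)=\gamma_j-\omega_j\,\frac{b(1-\eta)\delta}p+O(1/n), \tag{17}$$
where $\gamma_j$ does not depend on $\omega$.

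*Step 3. Testing.* Give $\omega$ the uniform prior. Reveal all the variables $Z,I,S_j$ in all $n$ replications, which can only help the estimator. Let $\pi_j$ be the Bayes error for testing $\bar q_j+\delta$ against $\bar q_j-\delta$ from $n$ Bernoulli observations. The coordinates are independent, so any rule recovers all of $\omega$ with probability at most $\prod_j(1-\pi_j)$.

Let $\lambda_\pm$ be the likelihood ratios of $\bar q_j\pm\delta$ with respect to $\bar q_j$. Then $\pi_j=\frac12\mathrm E_{\bar q_j}\min(\lambda_+,\lambda_-)$. Under $\bar q_j$, uniformly in $j$, each $\log\lambda_\pm$ has variance $O(\ell_n)$ and mean
$$-(1+o(1))\frac{n\delta^2}{2\bar q_j(1-\bar q_j)}\ge-(1+o(1))(1-\eta)^2\frac{\ell_n}2.$$
By Chebyshev's inequality, both exceed $-(1-\eta)\ell_n/2$ with probability at least $1/2$ for large $n$. Thus $\pi_j\ge\frac14\exp\{-(1-\eta)\ell_n/2\}$, and $\sum_j\pi_j\to\infty$.

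Given an estimator $T$, guess $\omega_j$ by the sign of $\gamma_j-T^{(1)}(x_j)$. With probability tending to one, uniformly in $T$, some guess is wrong. By (17), the uniform error is then at least
$$2K(1-\eta)^3\tau t_n/p-O(1/n).$$
As $\eta\downarrow0$, we have $\tau^2\to p\alpha$, which completes the proof. □

**Corollary 4.1.** *(a) For $d=1$, the minimax uniform error for estimating $c'(\cdot\,;1)$, over all integrable losses with convex $K$-Lipschitz paths, is asymptotic to $2K\sqrt{\alpha\log n/((1-\alpha)n)}$.*

*(b) For $d\ge2$ and $\Lambda_n\to\infty$, $\inf_TR_n(T,\Lambda_n)\to0$ if and only if $\log\Lambda_n=o(n)$.*

*Proof.* For (a), combine Theorem 4.1 with $W=0$ and Theorem 4.3 with $\Lambda_n=n$.

In (b), sufficiency follows from Theorem 4.3. For necessity, suppose that the minimax errors $r_n$ tend to zero while $\log\Lambda_n\ge\epsilon n$ along a subsequence. Define $\log\Lambda_n'=nr_n+\sqrt n=o(n)$. Along the subsequence, eventually $\Lambda_n'\le\Lambda_n$. Theorem 4.3 then gives $r_n\ge K\sqrt{r_n+n^{-1/2}}$, a contradiction. □

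**Remark 4.1.** The exponent $\ell_n$ has a geometric meaning. Smooth paths need a distance of order $\Lambda^{-1/2}$ to change their order freely within a layer of thickness $1/\Lambda$. This allows about $\Lambda^{d/2}$ independent estimation problems. Convexity of $\tilde c$ permits only about $\sqrt n$ detectable increases of the slope in one direction, which causes the transition at $\Lambda=n$. For the sensitivity of the *mean* over the class in Corollary 4.1(a), (E1) gives the rate $n^{-1/2}$ with no logarithm.

### 4.5. Constructing Confidence Bands

The scalar bound gives a band that is valid for every sample size.

**Corollary 4.2.** *Let $d=1$, and let the loss be integrable with convex $K$-Lipschitz paths. For $\beta\in(0,1)$, put $N=\lceil\sqrt{np}\rceil$ and $x=\log(8(N+1)/\beta)$. With probability at least $1-\beta$,*
$$\sup_{\theta\in[0,1]}|\bar Y_n(\theta)-c'(\theta;1)|\le2K\left(\sqrt{\frac{2\alpha x}{np}}+\frac x{3np}+\frac1N\right).$$

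*Proof.* Use (10) with $W=0$, so that $V_n=0$ and $\Phi(1)-\Phi(0)\le2Kp$. Apply Lemma 4.1(a) to each of the $2(N+1)$ terms. □

The band covers any $\theta\in[0,1]$ chosen from the data. Its half-width is asymptotic to the minimax error in Corollary 4.1(a). By Step 3 of the lower bound, a band of constant nonrandom width that is narrower by a fixed factor has worst-case coverage tending to zero.

## 5. Examples

In all three examples, $d=1$.

**Example 5.1 (regularity cannot be dropped).** Let $L(\theta)=(1+\theta)1_A$ with $\Pr(A)=p$. The quantile function jumps at $\alpha$, so no $\theta$ is regular. Here $c'=1$ and $\bar Y_n=\min\{1,P_n1_A/p\}$. The limit is not normal at any $\theta$.

**Example 5.2 (Lipschitz paths do not suffice for Theorem 3.1).** Let $V$ be uniform on $(0,1)$. Let $\chi\ge0$ be smooth and supported in $(1,2)$, with integral 1. For large $j_0$, put
$$L(\theta)=V+\sum_{j\ge j_0}\frac{\sin(j2^j\theta)}{j2^j}\,\chi(2^j(V-\alpha)).$$
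The paths are smooth and uniformly Lipschitz. The right side is increasing in $V$, with derivative 1 at $V=\alpha$. So $v\equiv\alpha$ and every $\theta$ is regular. However,
$$H_\theta(p-2^{-j})-H_\theta(p-2^{1-j})=2^{-j}\cos(j2^j\theta).$$
The squared cosines converge weakly to $1/2$, so they tend to zero only on a null set. Thus (5) fails almost everywhere.

**Example 5.3 (Theorem 4.2(b) fails for $q=\infty$).** Let $x_i=1-2^{-i}$ and $\mu_i=p2^{-i-1}$ for $i\ge1$. With probability $\mu_i$, let $L(\theta)=\theta-x_i$. On the remaining event $A$, let
$$L(\theta)=\sum_iS_i4^{-i}\psi(2^{i+1}(\theta-x_i)).$$
The signs are independent, and are chosen so that $A_i=A\cap\{S_i=1\}$ has probability $p-\sum_{j<i}\mu_j-\mu_i/2$.

The path derivatives are uniformly bounded and uniformly Lipschitz. For each $\theta$, the values of $\Pr\{L(\theta)>y\}$ stay away from $p$, so $v_\beta(\theta)$ is constant for $\beta$ near $\alpha$. Hence the hypotheses of Theorem 4.2(b) hold.

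For each $i$, with probability tending to one, $\bar Y_n-c'=-\nu_n1_{A_i}/p$ near $x_i$. The indicators $1_{A_i}$ are independent given $A$, so their covariance matrices dominate a fixed positive multiple of the identity. The multivariate central limit theorem, applied to arbitrarily many of them, gives $\sqrt n\,\|\bar Y_n-c'\|_\infty\to\infty$ in probability.

## 6. Conclusions

When the sample paths are differences of convex functions, convexity in the parameter replaces much of the distributional smoothness used in earlier work. Given a finite variance, it yields asymptotic normality at almost every regular parameter value. For a scalar parameter, it yields uniform consistency with no density. Over the classes of Theorem 4.3 and Corollary 4.1(a), the estimator of Hong and Liu is asymptotically minimax in the uniform norm, including the constant. We have not determined the exact error for nonsmooth paths when $d\ge2$, or for levels that tend to one.

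## References

Birman, M. Sh., M. Z. Solomyak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* **2** 295–317.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press, Oxford.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Davis, D., D. Drusvyatskiy. 2022. Graphical convergence of subgradients in nonconvex optimization and learning. *Math. Oper. Res.* **47** 209–231.

Evans, L. C., R. F. Gariepy. 1992. *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton, FL.

Glynn, P. W., Y. Peng, M. C. Fu, J.-Q. Hu. 2021. Computing sensitivities for distortion risk measures. *INFORMS J. Comput.* **33** 1520–1532.

Gribkova, N., J. Su, R. Zitikis. 2022. Empirical tail conditional allocation and its consistency under minimal assumptions. *Ann. Inst. Statist. Math.* **74** 713–735.

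Gribkova, N., R. Zitikis. 2019. Weighted allocations, their concomitant-based estimators, and asymptotics. *Ann. Inst. Statist. Math.* **71** 811–835.

Hartman, P. 1959. On functions representable as a difference of convex functions. *Pacific J. Math.* **9** 707–713.

Hoffmann-Jørgensen, J., G. Pisier. 1976. The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* **4** 587–599.

Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57** 118–130.

Hong, L. J., G. Liu. 2009. Simulating sensitivities of conditional value at risk. *Management Sci.* **55** 281–293.

Hu, Z. 2026. Some studies on stochastic optimization based quantitative risk management. arXiv:2512.24736.

Korostelev, A. P. 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

Rockafellar, R. T., S. Uryasev. 2000. Optimization of conditional value-at-risk. *J. Risk* **2** 21–41.

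Ruan, F. 2024. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv preprint.

Ruszczyński, A., A. Shapiro. 2006. Optimization of convex risk functions. *Math. Oper. Res.* **31** 433–452.

Shapiro, A., H. Xu. 2007. Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* **325** 1390–1399.

Tamar, A., Y. Glassner, S. Mannor. 2015. Optimizing the CVaR via sampling. *Proc. 29th AAAI Conf. Artificial Intelligence*. arXiv:1404.3862.

Tian, L., J. O. Royset. 2025. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv preprint.

van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.
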